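\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cn}{\hat{C}_n}
\newcommand{\Cmon}{\hat{C}_{mon}}
\newcommand{\Cavg}{\hat{\tilde{C}}_{mon}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title[The Cao--Bickel correlation under independence]{A short proof of the central limit theorem for the Cao--Bickel correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Rank correlation, isotonic regression, Spitzer's identity.}
\subjclass[2020]{62H20, 60F05}

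\begin{abstract}
Cao and Bickel averaged Chatterjee's rank correlation with a coefficient built from the isotonic regression of the ranks, and proved that the average is asymptotically normal under independence. We give a short proof of their theorem and of the joint limit law behind it. A convexity argument shows that the isotonic coefficient is determined, up to a negligible error, by the first and last $n/\log n$ observations. Chatterjee's coefficient is determined by the remaining ones, so the two are asymptotically independent. Each marginal limit then comes from a moment calculation.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{CB}, Cao and Bickel modified Chatterjee's correlation \cite{Ch} so that its population version equals $1$ exactly when $Y$ is a nondecreasing function of $X$. We recall the sample version for i.i.d.\ pairs $(X_i, Y_i)$, $1 \leq i \leq n$, with continuous marginals. List the pairs in increasing order of their first coordinates. Write $Y_{(i)}$ for the second coordinate of the $i$th pair in this list, and $r_i$ for its rank among $Y_1, \ldots, Y_n$. Chatterjee's coefficient is
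\begin{equation}\label{eq:chatterjee}
\Cn := 1 - \frac{3}{n^2-1} \sum_{i=1}^{n-1} |r_{i+1} - r_i|.
\end{equation}
Let $\Pi$ denote isotonic regression, that is, Euclidean projection onto the cone $K_m := \{w \in \R^m : w_1 \leq \cdots \leq w_m\}$ of the appropriate dimension. With $r = (r_1, \ldots, r_n)$, and $\mathrm{Var}_n$ the empirical variance of the entries of a vector, the coefficients of Cao and Bickel are
\[ \Cmon := \frac{\mathrm{Var}_n(\Pi r)}{\mathrm{Var}_n(r)}, \qquad \Cavg := \frac{1}{2}\big(\Cn + \Cmon^{1/2}\big). \]

The main theorem of \cite{CB} gives the limit law of $\Cavg$ under independence. Its proof perturbs the ranks and applies the Bohnenblust--Spitzer bijection to pass to the cycles of a random permutation. It discards the short and the long cycles, and replaces ranks by uniform variables in each remaining cycle. It then combines a chi-square approximation rate from Stein's method \cite{GPR}, the central limit theorem for the number of cycles, and an expansion of Angus \cite{An}.

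This note gives a proof that keeps the sample in its original order. It has three steps:
\begin{enumerate}
    \item By convexity, $n\Cmon$ is close in $L^1$ to a statistic $W_n$ of the two ends of the sample.
    \item Up to an event of probability $O(1/n)$, $W_n$ is compound Poisson, so a Taylor expansion gives its limit law.
    \item $\sqrt{n}\,\Cn$ is close to a statistic of the middle of the sample, which is exactly independent of $W_n$.
\end{enumerate}
Beyond basic probability we quote two textbook facts, both stated below: the convex minorant description of isotonic regression, and the central limit theorem for $1$-dependent sequences.

\begin{remark}
Several ingredients come from earlier work.
\begin{enumerate}
    \item Theorem \ref{thm:main}, Proposition \ref{prop:joint} and the deduction of one from the other are due to Cao and Bickel. They also obtain independence from disjoint sets of uniform variables, though only after rearranging the sample into cycles and conditioning on the cycle lengths.
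    \item Lemma \ref{lemma:spitzer} is a form of Spitzer's identity. We prove it by his cyclic shift argument \cite{Sp}, which also underlies the bijection used in \cite{CB}. The lemma follows as well from the Poisson description of a walk of geometric length by Abramson and Pitman \cite{AP}, who trace the use of such lengths to Shepp and Lloyd and to Greenwood and Pitman. For the mean formula in greater generality, see Soloff et al.\ \cite{SGP}.
    \item Centering by $\log n$ with variance $3 \log n$ appears in Groeneboom and Pyke \cite{GP}, for the concave majorant of an empirical distribution function. Alsmeyer et al.\ \cite{AKMV} prove a close relative of Lemma \ref{lemma:ends-clt}, for the length of the convex minorant of a random walk.
    \item The limit law of $\Cn$ goes back to Chao et al.\ \cite{CBL}, and the expansion in Lemma \ref{lemma:middle} to Angus \cite{An}. We derive it by a Hoeffding projection.
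    \item Comparing i.i.d.\ variables with their conditional means given the ranks is H\'{a}jek's device for linear rank statistics (see \cite[Chapter 13]{vdV}). The step we believe to be new is Lemma \ref{lemma:ends}, which combines this device with convexity.
\end{enumerate}
\end{remark}

\section{The limit law under independence}

The following is \cite[Theorem 4.5]{CB}.

\begin{theorem}\label{thm:main}
If $X$ and $Y$ are independent and have continuous distribution functions, then
\[ \sqrt{n}\bigg(\Cavg - \frac{1}{2}\sqrt{\frac{\log n}{n}}\bigg) \dto N(0, 23/80). \]
\end{theorem}

We will prove the stronger joint statement \cite[Proposition 4.6]{CB}.

\begin{prop}\label{prop:joint}
Under the same hypotheses,
\[ \bigg(\sqrt{n}\,\Cn,\ \frac{n\Cmon - \log n}{\sqrt{\log n}}\bigg) \dto N\bigg(\begin{pmatrix} 0 \\ 0 \end{pmatrix}, \begin{pmatrix} 2/5 & 0 \\ 0 & 3 \end{pmatrix}\bigg). \]
\end{prop}

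\begin{proof}[Proof of Theorem \ref{thm:main}]
With $T_n := n\Cmon$, the quantity in the theorem equals
\[ \frac{1}{2}\sqrt{n}\,\Cn + \frac{1}{2\big(1 + \sqrt{T_n/\log n}\big)} \cdot \frac{T_n - \log n}{\sqrt{\log n}}. \]
Proposition \ref{prop:joint} gives $T_n/\log n \to 1$ in probability. Hence the limit is centered normal, with variance $\frac{1}{4} \cdot \frac{2}{5} + \frac{1}{16} \cdot 3 = \frac{23}{80}$.
\end{proof}

The rest of the note proves Proposition \ref{prop:joint}. Let $G$ be the cdf of $Y$, and put
\[ V_i := G(Y_{(i)}), \qquad Z_i := \sqrt{12}\,(V_i - 1/2), \qquad Z := (Z_1, \ldots, Z_n). \]
Under our hypotheses $V_1, \ldots, V_n$ are i.i.d.\ $\mathrm{Unif}(0,1)$, and their rank vector is a.s.\ $r$. The $Z_i$ are symmetric, with variance $1$ and $Z_i^2 \leq 3$. Extend them to an infinite i.i.d.\ sequence, and write
\[ S_k := Z_1 + \cdots + Z_k, \qquad \phi_k(t) := \E e^{\ii t S_k^2/k}, \qquad H_m := \sum_{k=1}^m \frac{1}{k}. \]
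Throughout, $n$ is large and $b := \lfloor n/\log n \rfloor$. The \emph{ends} of the sample are the first $b$ and the last $b$ indices, and the \emph{middle} is the rest.

\section{The isotonic coefficient}

For $y \in \R^m$, the entries of $\Pi y$ are the successive slopes of the greatest convex minorant of the points $(k, y_1 + \cdots + y_k)$, $0 \leq k \leq m$ \cite[Theorem 1.2.1]{RWD}. We use this in the following form. Call the maximal intervals on which $\Pi y$ is constant the \emph{blocks} of $y$. On each block, $\Pi y$ equals the average of $y$. Consecutive intervals $I_1, \ldots, I_\ell$ partitioning $\{1, \ldots, m\}$ are the blocks of $y$ if and only if
\begin{enumerate}[label=\alph*)]
    \item the averages of $y$ over $I_1, \ldots, I_\ell$ are strictly increasing, and
    \item for each $j$, the average of $y$ over every initial segment of $I_j$ is at least its average over $I_j$.
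\end{enumerate}

Write $x^+ := \max(x, 0)$ and $x^- := \min(x, 0)$, applied to vectors entry by entry; note that $x^- \leq 0$. Define
\[ Q(y) := \|\Pi y\|^2, \qquad Q^{\pm}(y) := \|(\Pi y)^{\pm}\|^2, \]
with value $0$ on the empty vector, so that $Q = Q^- + Q^+$. Summing block by block gives
\begin{equation}\label{eq:inner}
\ip{y}{(\Pi y)^{\pm}} = Q^{\pm}(y).
\end{equation}
In particular $\ip{y}{\Pi y} = Q(y)$, and so
\begin{equation}\label{eq:variational}
Q(y) = \|y\|^2 - \|y - \Pi y\|^2 = \max_{w \in K_m} \big(2\ip{y}{w} - \|w\|^2\big).
\end{equation}
Thus $Q$ is convex, being a maximum of affine functions.

\subsection{Spitzer's identity}

For an i.i.d.\ vector of geometric length, the laws of $Q^{\pm}$ are explicit.

\begin{lemma}\label{lemma:spitzer}
Let $Q_m^{\pm} := Q^{\pm}(Z_1, \ldots, Z_m)$. For either sign, $0 < q < 1$ and $t \in \R$,
\begin{equation}\label{eq:spitzer}
(1-q) \sum_{m \geq 0} q^m\, \E e^{\ii t Q_m^{\pm}} = \exp\bigg(\frac{1}{2} \sum_{k \geq 1} \frac{q^k}{k} (\phi_k(t) - 1)\bigg).
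\end{equation}
Moreover, $\E Q_m^{\pm} = H_m/2$.
\end{lemma}

\begin{proof}
Given positive integers $k_1, \ldots, k_\ell$ with sum $m$, let $I_1, \ldots, I_\ell$ be the consecutive intervals with these lengths, and let $s_j := \sum_{i \in I_j} Z_i$. Splitting according to the blocks,
\[ \E e^{\ii t Q_m^{\pm}} = \sum_{\ell} \sum_{k_1 + \cdots + k_\ell = m} \E\bigg[\mathbf{1}_{\text{a)}}\, \mathbf{1}_{\text{b)}} \prod_{j=1}^{\ell} e^{\ii t (s_j^{\pm})^2/k_j}\bigg]. \]
We remove the two indicators by symmetry.

Almost surely, exactly one of the $k_j$ cyclic shifts of the entries in $I_j$ satisfies the condition in b). Indeed, once their average is subtracted, these entries have $k_j$ distinct partial sums, and the shift must start just after the smallest one. Cyclic shifts within the intervals preserve the joint law of the $Z_i$ and do not change the $s_j$. So we may replace $\mathbf{1}_{\text{b)}}$ by $1/(k_1 \cdots k_\ell)$.

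The $s_j$ are independent, and $s_j$ has the law of $S_{k_j}$. Relabeling the indices $j$ therefore shows that the inner sum is now unchanged if a) is replaced by any other strict ordering of the averages $s_j/k_j$. Almost surely exactly one of the $\ell!$ orderings holds, so we may replace $\mathbf{1}_{\text{a)}}$ by $1/\ell!$.

Since $S_k$ is symmetric, $\E e^{\ii t (S_k^{\pm})^2/k} = (1 + \phi_k(t))/2$. We arrive at
\[ \E e^{\ii t Q_m^{\pm}} = \sum_{\ell} \frac{1}{\ell!} \sum_{k_1 + \cdots + k_\ell = m} \prod_{j=1}^{\ell} \frac{1 + \phi_{k_j}(t)}{2k_j}, \]
which is the coefficient of $q^m$ in $\exp\big(\sum_k q^k (1 + \phi_k(t))/(2k)\big)$. Multiplying this series by $1 - q = \exp(-\sum_k q^k/k)$ gives \eqref{eq:spitzer}.

As $0 \leq Q_m^{\pm} \leq 3m$ and $|\phi_k'| \leq 1$, we may differentiate \eqref{eq:spitzer} term by term at $t = 0$. This gives $\sum_m q^m \E Q_m^{\pm} = (1-q)^{-1} \sum_k q^k/(2k)$, and comparing coefficients yields the mean.
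\end{proof}

\subsection{Reduction to the ends}

We now build a vector that is supported on the ends and nearly attains the maximum in \eqref{eq:variational}. Set $p := (\log n)^2/n$ and $q := 1 - p$. Let $L, L'$ be i.i.d.\ and independent of all the $Z_i$, with $\p(L \geq k) = q^k$ for integers $k \geq 0$. Let $M := \min(L, b)$ and $M' := \min(L', b)$. The truncation rarely matters, since
\begin{equation}\label{eq:truncation}
\p(M \neq L) = q^{b+1} \leq e^{-p(b+1)} \leq 1/n.
\end{equation}
Define $w \in \R^n$ and $W_n$ by
\[ w := \Big(\big(\Pi(Z_1, \ldots, Z_M)\big)^-,\ 0, \ldots, 0,\ \big(\Pi(Z_{n-M'+1}, \ldots, Z_n)\big)^+\Big), \]
\[ W_n := \|w\|^2 = Q^-(Z_1, \ldots, Z_M) + Q^+(Z_{n-M'+1}, \ldots, Z_n). \]
The first part of $w$ is nondecreasing and nonpositive, and the last part is nondecreasing and nonnegative. Hence $w \in K_n$. Also $\ip{Z}{w} = W_n$ by \eqref{eq:inner}. By Lemma \ref{lemma:spitzer}, and since $1/p \leq b$ and $q^k \geq 1 - kp$,
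\[ \E W_n = \E H_M = \sum_{k=1}^{b} \frac{q^k}{k} \geq \sum_{1 \leq k \leq 1/p} \Big(\frac{1}{k} - p\Big) \geq \log(1/p) - 1. \]
As $H_n \leq 1 + \log n$, it follows that
\begin{equation}\label{eq:gap}
0 \leq H_n - \E W_n \leq 2 + 2\log\log n.
\end{equation}

The next lemma is the main step. In one comparison it removes the ranks, discards the middle of the sample, and passes to geometric lengths.

\begin{lemma}\label{lemma:ends}
We have $\E |n\Cmon - W_n| = O(\log\log n)$.
\end{lemma}

\begin{proof}
Let $A := \E[Z \mid r]$. The order statistics of $V_1, \ldots, V_n$ are independent of $r$, and the $j$th has mean $j/(n+1)$. Therefore
\[ A_i = \sqrt{12}\,\Big(\frac{r_i}{n+1} - \frac{1}{2}\Big). \]
It follows that $\sum_i A_i = 0$, that $\E A_i^2 = \|A\|^2/n = (n-1)/(n+1)$, and that
\[ \E(Z_i - A_i)^2 = 1 - \E A_i^2 = \frac{2}{n+1}. \]
Isotonic regression preserves sums and commutes with increasing affine maps of the entries, so $n\Cmon = \frac{n+1}{n-1} Q(A)$.

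We bound $Q(A)$ from above in mean and from below pointwise. By Jensen's inequality and Lemma \ref{lemma:spitzer},
\[ \E Q(A) \leq \E Q(Z) = H_n. \]
By \eqref{eq:variational},
\[ Q(A) \geq 2\ip{A}{w} - \|w\|^2 = W_n - D, \qquad D := 2\ip{Z - A}{w}. \]
Since $w$ vanishes outside a fixed set of $2b$ indices, Cauchy--Schwarz gives
\[ \E|D| \leq 2\Big(\frac{4b}{n+1}\Big)^{1/2} (\E W_n)^{1/2} \leq 4\Big(\frac{H_n}{\log n}\Big)^{1/2} = O(1). \]
Thus $Q(A) - W_n + D$ is nonnegative, with mean at most $H_n - \E W_n + \E|D|$. By \eqref{eq:gap},
\[ \E|Q(A) - W_n| \leq H_n - \E W_n + 2\E|D| = O(\log\log n). \]
Finally, $\E|n\Cmon - Q(A)| \leq 2H_n/(n-1) \to 0$.
\end{proof}

The limit law of $W_n$ requires only three moments of $S_k^2/k$.

\begin{lemma}\label{lemma:ends-clt}
We have $(W_n - \log n)/\sqrt{\log n} \dto N(0, 3)$.
\end{lemma}

\begin{proof}
The two summands of $W_n$ are independent, with the laws of $Q_M^-$ and $Q_M^+$. By \eqref{eq:truncation}, replacing $M$ by $L$ changes each characteristic function by at most $2/n$. So \eqref{eq:spitzer} gives
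\[ \E e^{\ii t W_n} = \exp\bigg(\sum_{k \geq 1} \frac{q^k}{k} (\phi_k(t) - 1)\bigg) + O(1/n). \]
We have $\E S_k^2 = k$, $\E S_k^4 = 3k^2 + O(k)$ and $\E S_k^6 = O(k^3)$. Hence, uniformly in $k$ and $t$,
\[ \phi_k(t) - 1 = \ii t - \tfrac{3}{2} t^2 + O(t^2/k + |t|^3). \]
Put $\lambda := \sum_k q^k/k = \log n - 2\log\log n$. The exponent above is then
\[ \lambda\big(\ii t - \tfrac{3}{2} t^2\big) + O(t^2 + \lambda|t|^3). \]
For $t = \theta/\sqrt{\log n}$ with $\theta$ fixed, this is $\ii\theta\sqrt{\log n} - \frac{3}{2}\theta^2 + o(1)$, as required.
\end{proof}

\section{Chatterjee's coefficient and the joint limit}

It remains to show that $\Cn$ is determined by the middle of the sample. Define
\[ \kappa(u, v) := 2 - 3|u - v| - 3u(1-u) - 3v(1-v), \]
\[ \kappa_i := \kappa(V_i, V_{i+1}), \qquad U_n := \frac{1}{\sqrt{n}} \sum_{i=b+1}^{n-b-1} \kappa_i. \]
We use the following case of the Hoeffding--Robbins theorem \cite{HR}. If $(\xi_i)$ is a bounded, stationary, $1$-dependent sequence with mean zero, then $m^{-1/2} \sum_{i=1}^m \xi_i \dto N(0, \E\xi_1^2 + 2\E\xi_1\xi_2)$.

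\begin{lemma}\label{lemma:middle}
We have $U_n \dto N(0, 2/5)$ and $\sqrt{n}\,\Cn = U_n + o_P(1)$.
\end{lemma}

\begin{proof}
Since $\int_0^1 |u - v|\,dv = \frac{1}{2} - u(1-u)$, the kernel $\kappa$ integrates to zero in each variable separately. So the $\kappa_i$ are centered and uncorrelated. Using $\E|V_1 - V_2| = \frac{1}{3}$, $\E|V_1 - V_2|^2 = \frac{1}{6}$ and $\E[V_1(1 - V_1)|V_1 - V_2|] = \frac{1}{20}$, we also get
\[ \E\kappa_1^2 = -3\,\E\big[\kappa_1 |V_1 - V_2|\big] = -3\Big(\frac{2}{3} - \frac{3}{6} - \frac{6}{20}\Big) = \frac{2}{5}. \]
As $b/n \to 0$, the first claim follows from the Hoeffding--Robbins theorem.

For the second, let $h(u, v, x) := \mathbf{1}\{\min(u,v) < x \leq \max(u,v)\}$, so that $|r_{i+1} - r_i| = \sum_{j=1}^n h(V_i, V_{i+1}, V_j)$. The bounded function
\[ g(u, v, x) := h(u, v, x) - |u - v| - 2x(1-x) + \tfrac{1}{3} \]
integrates to zero in $x$ for fixed $(u, v)$, and in $(u, v)$ for fixed $x$. Let
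\[ \Gamma := \sum_{i=1}^{n-1} \sum_{j=1}^{n} g(V_i, V_{i+1}, V_j). \]
In the expansion of $\E\Gamma^2$, the term indexed by $(i, j, i', j')$ vanishes if one of the four sets $\{i, i+1\}$, $\{j\}$, $\{i', i'+1\}$, $\{j'\}$ is disjoint from the other three. In every other term, the intersection graph of these sets has at most two components, and each component can be placed in $O(n)$ ways. Hence $\E\Gamma^2 = O(n^2)$, and
\begin{align*}
3\sum_{i=1}^{n-1} |r_{i+1} - r_i| &= 3n \sum_{i=1}^{n-1} |V_i - V_{i+1}| + 6(n-1) \sum_{j=1}^{n} V_j(1 - V_j) \\
&\qquad - n(n-1) + 3\Gamma \\
&= n^2 - n\sum_{i=1}^{n-1} \kappa_i + O_P(n).
\end{align*}
By \eqref{eq:chatterjee}, $\sqrt{n}\,\Cn = n^{-1/2} \sum_{i=1}^{n-1} \kappa_i + o_P(1)$. This normalized sum differs from $U_n$ by $2b$ centered, uncorrelated terms, whose total variance is $4b/(5n) \to 0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
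By Lemmas \ref{lemma:ends} and \ref{lemma:middle},
\[ \bigg(\sqrt{n}\,\Cn,\ \frac{n\Cmon - \log n}{\sqrt{\log n}}\bigg) = \bigg(U_n,\ \frac{W_n - \log n}{\sqrt{\log n}}\bigg) + o_P(1). \]
Here $U_n$ is a function of $V_{b+1}, \ldots, V_{n-b}$, while $W_n$ is a function of $L$, $L'$ and the other $V_i$. So $U_n$ and $W_n$ are independent, and Lemmas \ref{lemma:middle} and \ref{lemma:ends-clt} give the stated joint limit.
\end{proof}

\end{document}
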